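# HOW MUCH MORE ACCURATE MUST A LINEAR REWARD MODEL BE? DIMENSION-FREE MATCHING BOUNDS OVER ALL TRAINING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward models and label-correction predictors are selected by how accurately they order pairs of responses, yet a more accurate model can produce a worse policy. We determine, up to absolute constants, the smallest accuracy advantage that a training procedure can turn into a guaranteed policy advantage. Predictors and targets are linear in shared response features, comparisons have no ties, and the guarantee must hold for every target. The policy class and optimizer are unrestricted. In every dimension $p$, the optimal margin is comparable to the largest deviation of ordering errors from a Gaussian arccosine law on a three-dimensional space of rewards. The data need not be close to any single such law: the global deviation can exceed the margin by a factor of order $\log p$, and by no more. For a fixed training procedure, we also give a test based on eight runs whose failure bounds the margin from below for all tie-free pairwise benchmarks at once.

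## 1 INTRODUCTION

Preference training is expensive, so the models that supply its labels are usually compared before any policy is trained. The standard criterion is pairwise accuracy. Its empirical connection to policy performance is positive but can be weak (Wen et al., 2024), and analyses of policy gradient show that an accurate reward model can be an inferior teacher (Razin et al., 2025; Shang et al., 2026).

Anonymous (2027) proves a result in the opposite direction. Their method, CD-DPO, corrects preference labels using a signed combination of reward scores and then applies DPO (Rafailov et al., 2023). For log-linear policies and rotationally invariant data, any gain in ordering accuracy gives a better policy. They identify the policy class and the symmetry as the main limitation. Existing counterexamples concern particular optimizers, so they leave open whether a better optimizer could restore such a guarantee on general data. This raises a quantitative question: *how large must an accuracy advantage be before some training procedure can guarantee that it yields a better policy?*

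We answer this question for linear rewards and arbitrary tie-free comparison distributions, at the population level and in the worst case over targets. Our contributions are

- **Matching bounds over all training rules.** The optimal margin equals, up to absolute constants, an explicit measure of how far three-dimensional marginals of the comparisons are from Gaussian ordering geometry. The lower bound covers every architecture and optimizer. The upper bound constructs a rule from the comparison distribution (Section 3.1).
- **A sharp separation from global symmetry.** The distance from a single Gaussian ordering geometry is at most of order $\log p$ times the optimal margin, and this order is attained. Thus the margin can tend to zero on data that remain far from every elliptical model (Section 3.2).
- **An obstruction for every benchmark.** A rule with a small margin must approximately satisfy a parallelogram law involving only its own training outcomes. A violation cannot be repaired by choosing different evaluation pairs (Sections 3.3 and 4).

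## 2 ORDERING ACCURACY AND POLICY PERFORMANCE

We describe predictors and training rules (Section 2.1), define the margin (Section 2.2), and introduce the property of the data that determines it (Section 2.3).

### 2.1 PRELIMINARIES

A response has features $z\in\mathbb R^p$, with $p\ge2$. These may be the scores of a multi-objective reward model or the representation beneath its heads. A *target* $v\ne0$ assigns the value $v^\top z$, and a *predictor* $d\ne0$ prefers the response with larger $d^\top z$. Suppressing a hidden behavior corresponds to taking its negative as the target.

Let $Q$ be the law of the difference $X=z-z'$ in an evaluation pair. Our only assumption on $Q$ is the absence of ties:
$$Q\{v^\top X=0\}=0\qquad\text{for every }v\ne0. \tag{1}$$
The ordering error is
$$p_{\rm ord}(d,v)=Q\{\operatorname{sign}(d^\top X)\ne\operatorname{sign}(v^\top X)\}.$$

A *training rule* assigns a policy to each predictor direction. Write $\mu(d)\in\mathbb R^p$ for the mean feature vector of this policy, averaged over any randomness in training. Its performance is
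$$J(d;v)=v^\top\mu(d).$$
We identify a rule with its map $\mu$ and allow every map that is constant on rays. Neither continuity nor measurability is required. Examples with finite means include CD-DPO on a fixed dataset with any network and stopping time, PPO, and best-of-$n$ sampling. A rule may know $Q$, but it learns about the target only through $d$.

### 2.2 THE ACCURACY MARGIN

Define
$$\Gamma(\mu,Q)=\sup\Big\{p_{\rm ord}(d',v)-p_{\rm ord}(d,v):\ p_{\rm ord}(d',v)\le\tfrac12,\ \ J(d;v)\le J(d';v)\Big\},$$
where the supremum is over $d,d',v$, and put $\Gamma(Q)=\inf_\mu\Gamma(\mu,Q)$. Both quantities lie in $[0,\frac12]$. Among predictors that are at least as accurate as chance, an advantage exceeding $\Gamma(\mu,Q)$ guarantees a strictly better policy. Theorem 1 of Anonymous (2027) gives $\Gamma(\mu,Q)=0$ for DPO in the rotationally invariant model.

### 2.3 LOCAL AND GLOBAL DEVIATION FROM THE ARCCOSINE LAW

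If $X\sim\mathcal N(0,\Sigma)$, then $\pi\,p_{\rm ord}(d,v)$ is the angle between $d$ and $v$ in the inner product $d^\top\Sigma v$ (Sheppard, 1899). The same holds for centered elliptical laws, since signs ignore the radius. We measure deviation from this *arccosine law* by
$$\Delta_k(Q)=\sup_{\dim F\le k}\ \inf_{\langle\cdot,\cdot\rangle_F}\ \sup_{d,v\in F\setminus\{0\}}\left|p_{\rm ord}(d,v)-\frac{\angle_F(d,v)}{\pi}\right|. \tag{2}$$
Here $F$ ranges over subspaces of $\mathbb R^p$, and each subspace may use its own inner product. Thus $\Delta_3$ examines three rewards and their signed combinations at a time, whereas $\Delta_p$ requires one inner product for all rewards. Both depend only on unlabeled pairs.

## 3 THE OPTIMAL ACCURACY MARGIN

Throughout, $c$, $C$, $\delta_0$, and the constants in $O(\cdot)$ are positive and absolute. In particular, they do not depend on $p$, $Q$, or $\mu$. Appendix B contains the proofs.

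### 3.1 MATCHING BOUNDS OVER ALL TRAINING RULES

**Theorem 1** (Optimal margin). *For every $p\ge2$ and every $Q$ satisfying (1),*
$$\boxed{c\,\Delta_3(Q)\le\Gamma(Q)\le C\,\Delta_3(Q).}$$
*More precisely:*

*(i) For every rule and every $0\le\delta<c\Delta_3(Q)$, there are $d,d',v$ in a common two-dimensional subspace such that*
$$p_{\rm ord}(d,v)+\delta<p_{\rm ord}(d',v)\le\tfrac12\qquad\text{and}\qquad J(d;v)\le J(d';v).$$

*(ii) For every $\delta>C\Delta_3(Q)$, there is a bounded rule for which $J(d;v)>J(d';v)$ whenever $p_{\rm ord}(d,v)\le\frac12$ and $p_{\rm ord}(d',v)>p_{\rm ord}(d,v)+\delta$.*

**Why the bounds match.** Consider two predictors in a plane and a target halfway between them in ordering error. A rule with a small margin must be nearly indifferent between them for that target. This fixes the approximate direction of the chord joining their policy means. We show that the chord conditions force an approximate ellipse, with an error linear in the margin. For the converse, we join the inner products on three-dimensional subspaces into one rule. This step has to work without a global inner product, since Theorem 2 shows that a suitable one may not exist.

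**Realizing the rule.** Suppose the reference $P_0$ has nonsingular covariance and a moment generating function finite near zero. A small multiple of the rule in (ii) is then the mean shift of log-linear policies, within any prescribed positive KL budget. These policies minimize the population DPO loss on suitable soft labels (Appendix B.6). The lower bound for unrestricted policies is therefore matched by log-linear ones.

**Negative weights.** Given linear reward heads, a *same-sign* predictor is a nonzero combination whose weights are all nonnegative or all nonpositive. Theorem 1 determines the advantage over these predictors that a signed combination needs.

**Corollary 1.** *Assume (1). If $\delta>C\Delta_3(Q)$, one rule has the following property for all reward heads and targets. A predictor that is more accurate than every same-sign predictor by more than $\delta$ gives a better policy than each of them.*

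*If $0\le\delta<c\Delta_3(Q)$, every rule violates this property for some two heads and some target in their span. The two heads can be arbitrarily close in direction.*

### 3.2 GLOBAL SYMMETRY IS NOT NECESSARY

**Theorem 2** (Sharp dimension dependence). *For every $p\ge2$ and every $Q$ satisfying (1),*
$$\Delta_p(Q)\le C(\log p)\,\Gamma(Q).$$
*For every sufficiently large $p$, there is a law $Q$ with independent coordinates, satisfying (1), for which*
$$\Gamma(Q)\le \frac{C}{\log p}\qquad\text{and}\qquad\Delta_p(Q)\ge c.$$

In a fixed dimension, the margin vanishes exactly when $\Delta_p$ does. In growing dimension, the two quantities separate. The example consists of Gaussian features with rare heavy-tailed outliers.

### 3.3 AN OBSTRUCTION FOR EVERY BENCHMARK

We now fix the rule and allow the evaluation pairs to change. Define the *response range*
$$W(v)=J(v;v)-J(-v;v),\qquad W(0)=0.$$
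It compares training on the target's ordering with training on the reversed ordering.

**Theorem 3** (Cosine and parallelogram laws). *Suppose $Q$ satisfies (1) and $\Gamma(\mu,Q)<\delta\le\delta_0$. Then, for all nonzero $d,v,w$, we have $W(v)>0$ and*
$$\left|\frac{J(d;v)-J(-d;v)}{W(v)}-\cos\big(\pi\,p_{\rm ord}(d,v)\big)\right|\le C\delta, \tag{3}$$
$$\big|W(v+w)^2+W(v-w)^2-2W(v)^2-2W(w)^2\big|\le C\delta\big(W(v)^2+W(w)^2\big). \tag{4}$$

Anonymous (2027) derives a cosine formula from rotational symmetry. Equation (3) shows that every rule with a small margin approximately obeys that formula, once it is compared with label reversal.

Equation (4) does not involve $Q$. It concerns the mean outcomes of eight runs, on $\pm v$, $\pm w$, and $\pm(v\pm w)$. If its left side is at least $\eta\,(W(v)^2+W(w)^2)$, then
$$\Gamma(\mu,Q)\ge\min\{\delta_0,\eta/C\}\qquad\text{for every }Q\text{ satisfying (1)}. \tag{5}$$

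**Limitation.** Rewards are linear in fixed features, accuracy is measured against noiseless targets, and the guarantee covers all targets. Restricting attention to one target or to very accurate predictors may permit smaller margins. We do not optimize the constants. The rule in Theorem 1(ii) uses $Q$ and need not coincide with DPO on hard labels. We do not bound its computational cost or show that it maximizes reward at its KL budget.

## 4 EXAMPLES

**Uniform comparisons.** Let $X$ be uniform on $[-1,1]^p$. In the first coordinate plane, the two axes disagree with probability $1/2$, as do the two diagonals. An inner product that fits these values closely must be nearly proportional to the standard one. However,
$$p_{\rm ord}(e_1,e_1+e_2/2)=\tfrac18\ne\tfrac1\pi\arctan\tfrac12 .$$
Hence $\Delta_3$ is bounded below independently of $p$. Independence, bounded support, and log-concavity together still leave a positive margin for every rule.

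**Comparisons that isolate one attribute.** Let $p\ge4$ be even. Choose a coordinate vector uniformly and perturb it uniformly in a sufficiently small ball to obtain $X$. Take $d=(1,\dots,1)$, and obtain $d'$ by changing $p/2-1$ signs.

Given any rule, put $w=\mu(d)-\mu(d')$ and choose $i$ maximizing $|w_i|$. Form $v$ by replacing $d_i$ with $\pm p$, using the sign opposite to $w_i$. Then $v^\top w\le0$, while
$$p_{\rm ord}(d,v)\le\tfrac1p,\qquad \tfrac12-\tfrac2p\le p_{\rm ord}(d',v)\le\tfrac12.$$
Only finitely many targets occur, so one perturbation radius works for all rules. Thus $\Gamma(Q)\ge\frac12-\frac3p$, close to the largest possible value.

**Best-of-$n$ under any benchmark.** Let the reference features be independent and uniform on $[-1,1]$. For best-of-$n$ sampling, $W(v)\to2\|v\|_1$ as $n\to\infty$. With $v=e_1$ and $w=e_2$, the relative defect in (4) tends to $2$. By (5), for all sufficiently large $n$, every tie-free benchmark has margin at least an absolute constant. The same argument applies to exact reward maximization under a sufficiently large KL budget.

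## 5 CONCLUSION

For linear rewards and tie-free comparisons, three-dimensional marginals determine the best achievable worst-case accuracy margin up to absolute constants. A better optimizer cannot reduce the margin below this level. When a rule violates the parallelogram law, a better choice of evaluation pairs cannot remove the margin either. We do not know whether $\Delta_2$ can replace $\Delta_3$ in Theorem 1.

## A RELATED WORK

### A.1 ACCURACY AND DOWNSTREAM PERFORMANCE

Anonymous (2027) supplies our question and the cosine formula in the symmetric case. Razin et al. (2025) show that low reward variance can make an accurate model slow to optimize. Shang et al. (2026) identify reward errors that help policy gradient. Sriraman and Block (2026) analyze best-of-$n$ through a pairwise win-rate error. Ge et al. (2024) prove that a broad family of loss-based linear aggregation rules violates Pareto optimality. Lamparth et al. (2026) vary the reference policy to show that audit scores cannot determine the outcome of a bias mitigation. Theorem 1 instead fixes an arbitrary comparison law, optimizes over all training rules, and bounds the result from both sides.

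### A.2 GEOMETRIC TOOLS

Ordering error is an instance of Busemann's integral construction of projective metrics (see Papadopoulos, 2013). Düvelmeyer (2005) characterizes Euclidean planes by the agreement of Busemann's angular bisectors with those of an angle measure. Lemma B.3 is a discrete, quantitative relative of that result.

Passer (2013) studies stability of the parallelogram law. Our Lemma B.2 follows the method of Kwapień (1972), with the dimension reduction used by Figiel et al. (1977), and we do not claim it as new. Lemma B.4 is a quantitative form, in our setting, of Kalton's (1978) results that nontrivial type gives local convexity and linear approximation of quasi-linear functionals. We include proofs of both lemmas to track the constants.

## B PROOFS

Section B.1 compares inner products. Sections B.2–B.3 prove the lower bounds, and Section B.4 constructs the matching rule. Sections B.5–B.6 treat sharpness, realization, and negative weights.

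Write $\omega(d,v)=\pi\,p_{\rm ord}(d,v)$. By (1) and dominated convergence, $\omega$ is continuous on nonzero vectors. It also satisfies $\omega(-d,v)=\pi-\omega(d,v)$.

### B.1 COMPARING INNER PRODUCTS

**Lemma B.1** (Lengths and angles). *Let $|\cdot|$ and $|\cdot|'$ be Euclidean norms on a finite-dimensional space. Let $\kappa$ be the ratio of the largest to the smallest value of $|x|'/|x|$. Their angles differ by at most $\pi(\kappa-1)$. Conversely, if their angles differ by at most $\eta\le1$, then $\kappa=1+O(\eta)$.*

*Proof.* In any plane, the change of inner product is represented, up to scale, by $\operatorname{diag}(1,\kappa_0)$ with $1\le\kappa_0\le\kappa$. The induced map on directions has derivative $\kappa_0/(\cos^2t+\kappa_0^2\sin^2t)\in[\kappa_0^{-1},\kappa_0]$. This proves the first assertion. In a plane with $\kappa_0=\kappa$, the right angle between $(1,1)$ and $(-1,1)$ becomes $2\arctan(1/\kappa)$, which proves the second. □

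**Lemma B.2** (Approximate parallelogram law). *Suppose a norm on $\mathbb R^k$ satisfies*
$$\lambda^{-1}\le\frac{\|x+y\|^2+\|x-y\|^2}{2\|x\|^2+2\|y\|^2}\le\lambda\qquad\text{for all }(x,y)\ne(0,0).$$
*Put $r=\lceil\log_2(1+k(k+1)/2)\rceil$. Then some Euclidean norm satisfies $\lambda^{-r}\|x\|\le|x|\le\|x\|$.*

*Proof.* Let $g_i$ be independent standard Gaussians. Splitting a sum into halves $r$ times and using symmetry gives, for at most $2^r$ vectors,
$$\lambda^{-r}\sum_i\|x_i\|^2\le\mathbb E\Big\|\sum_i g_ix_i\Big\|^2\le\lambda^r\sum_i\|x_i\|^2.$$
The expectation depends only on $S=\sum_ix_ix_i^\top$.

Let $L(S)$ and $U(S)$ be the infimum and supremum of $\sum_i\|x_i\|^2$ over finite representations of $S$. Carathéodory's theorem for the cone generated by the points $(xx^\top,\|x\|^2)$ shows that $2^r$ terms suffice. Hence $\lambda^{-2r}U\le L$.

On the positive semidefinite cone, $L$ is sublinear and $U$ is superlinear. Separate the disjoint convex cones $\{(S,t):t>L(S)\}$ and $\{(S,t):t\le\lambda^{-2r}U(S)\}$. The separating functional has a nonzero coefficient on $t$, since otherwise it would vanish on all positive semidefinite matrices. We obtain a linear $q$ with $\lambda^{-2r}U\le q\le L$. Set $|x|^2=q(xx^\top)$. □

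### B.2 FROM ORDERINGS TO A CIRCLE

**Lemma B.3** (Planar stability). *Let $N$ be a sufficiently large multiple of $8$, and put $h=2\pi/N$. For $a\in h\mathbb Z$, let $u(a),v(a)\in\mathbb R^2$ satisfy $u(a+\pi)=-u(a)$ and $v(a+\pi)=-v(a)$. Suppose $v(a)\ne0$, and its direction moves strictly counterclockwise through one half-turn as $a$ increases by $\pi$. Assume*
$$v(s)^\top u(a)>v(s)^\top u(b)\qquad\text{whenever}\qquad\cos(s-a)>\cos(s-b). \tag{6}$$
*Then there is an invertible $T$ such that $Tu(a)=(\cos a,\sin a)+O(h)$ and $T^{-\top}v(a)$ has direction $a+O(h)$.*

*Proof.* The hypotheses are invariant under $(u,v)\mapsto(Tu,T^{-\top}v)$ when $\det T>0$. By (6), $u(a)$ uniquely maximizes $v(a)^\top u$ among the $N$ points. These points are therefore the vertices, in counterclockwise order, of an origin-symmetric convex polygon. By the theorem of John (1948), we may assume that the polygon contains the unit disk and lies in the concentric disk of radius $\sqrt2$.

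**Step 1: chords are ordered by their midpoints.** For $a<b<a+2\pi$, call $m=(a+b)/2$ the midpoint of the chord $u(b)-u(a)$. Let $m^-$ and $m^+$ be the nearest grid points strictly below and above $m$. Since
$$\cos(s-b)-\cos(s-a)=2\sin(s-m)\sin\tfrac{b-a}2,$$
the chord has negative inner product with $v(m^-)$ and positive inner product with $v(m^+)$. It is thus the counterclockwise quarter-turn of a vector strictly between them. Consequently, chords $w,w'$ with midpoints $m,m'$ satisfy
$$\det(w,w')>0\qquad\text{if}\qquad2h\le m'-m\le\pi-2h. \tag{7}$$

**Step 2: every edge is short.** Let $0<b-a<\pi-6h$. The chords $u(b)-u(a)$ and $u(b+5h)-u(a-h)$ have midpoints differing by $2h$. So do $u(b)+u(a)$ and $u(b+5h)+u(a-h)$, on writing $u(a)=-u(a-\pi)$ and $u(a-h)=-u(a-h-\pi)$. Adding the two instances of (7) gives
$$\det\big(u(a-h),u(a)\big)<\det\big(u(b),u(b+5h)\big).$$
The right side is twice the area of the triangle with vertices $0,u(b),u(b+5h)$. The choices $b=a+5h,a+10h,\dots$ give at least $N/20$ such triangles with disjoint interiors inside the polygon. The left side is therefore $O(h)$. Each edge lies on a line at distance at least one from the origin, so $|u(a)-u(a-h)|=O(h)$.

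The diameter $2u(a)$ has midpoint $a-\pi/2$. By (7), a chord with midpoint $m$ lies in the cone between two diameters whose midpoints are within $3h$ of $m$. That cone has angle $O(h)$. Chords whose midpoints agree modulo $\pi$ are therefore parallel up to an angle $O(h)$. Thus
$$\det\big(u(a)\pm u(b),\,u(a')\pm u(b')\big)=O(h)\qquad\text{if }a+b=a'+b', \tag{8}$$
with the same sign in both arguments. The plus case follows by adding $\pi$ to $b$ and $b'$.

**Step 3: the vertices lie near a circle.** The angle from $u(a)$ to $u(a+\pi/2)$ changes by $O(h)$ at each grid step. Its values at $a$ and $a+\pi/2$ sum to $\pi$, so it equals $\pi/2+O(h)$ at some $a$. Relabel this index as zero; a final rotation undoes the relabeling. A linear map with bounded norm and bounded inverse now makes $u(0)=(1,0)$ and $u(\pi/2)=(0,1)$. It preserves (8).

Write $u(s)=(x,y)$. In (8), compare the indices $(s,-s)$ with $(0,0)$ using the plus sign, and with $(\pi/2,-\pi/2)$ using the minus sign. This gives
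$$u(-s)=(x,-y)+O(h).$$
Comparing $(s,\pi/2-s)$ with $(0,\pi/2)$, using both signs, gives $u(\pi/2-s)=(y,x)+O(h)$. Hence $u(s-\pi/2)=(y,-x)+O(h)$. Finally, compare $(0,s)$ with $(\pi/2,s-\pi/2)$ using the plus sign:
$$\det\big((1+x,y),(y,1-x)\big)=1-x^2-y^2=O(h).$$

**Step 4: the parameter is the angle.** For $s\in[0,\pi/2]$, let $\varphi(s)\in[0,\pi/2]$ be the argument of $u(s)$. Suppose $s\pm t$ also lie in this interval. Comparing $(s-t,s+t)$ with $(s,s)$ in (8), and using Step 3, gives
$$\varphi(s-t)+\varphi(s+t)-2\varphi(s)=O(h).$$
The function $f(s)=\varphi(s)-s$ satisfies the same relation and vanishes at both endpoints. At a maximizer of $|f|$, take $t=\min\{s,\pi/2-s\}$. Then $2\max|f|\le\max|f|+O(h)$, so $f=O(h)$. The formula for $u(-s)$ and oddness give the conclusion for every $u(s)$.

By (6) and oddness, $v(s)$ has positive inner product with $u(s)$ and with both $u(s\pm(\pi/2-h))$. Its direction is therefore $s+O(h)$. □

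### B.3 LOWER BOUNDS FOR ARBITRARY RULES

Let $\Gamma_2(\mu,Q)\le\Gamma(\mu,Q)$ be the margin obtained by restricting $d,d',v$ to a common plane. We use only the weaker hypothesis $\Gamma_2(\mu,Q)<\delta\le\delta_0$.

**Proof of Theorem 3.** Choose a multiple $N$ of $8$ with $h=2\pi/N\in[\pi\delta,2\pi\delta]$, and put $\bar\mu(d)=\mu(d)-\mu(-d)$. Apply the hypothesis to a coplanar triple and to its negative, and add the inequalities. This gives
$$v^\top\bar\mu(d)>v^\top\bar\mu(d')\qquad\text{if}\qquad\omega(d,v)+h\le\omega(d',v)\le\pi/2. \tag{9}$$

Fix a plane $E$ and choose coordinates on it. For almost every $X$, the sign of $v^\top X$ changes exactly once as $v$ makes a half-turn in $E$. Accumulating $\omega$ around the circle of directions therefore defines a continuous nondecreasing parameter $s(v)$. It satisfies $s(-v)=s(v)+\pi$, and $\omega(d,v)$ is the circular distance between $s(d)$ and $s(v)$.

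For each grid point $a$, choose $v(a)$ with parameter $a$, taking $v(a+\pi)=-v(a)$. Let $u(a)$ be the restriction of the functional $\bar\mu(v(a))$ to $E$, written in dual coordinates.

Equation (9) gives (6) when both circular distances from $s$ are at most $\pi/2$. Since $u(s-\pi/2)=-u(s+\pi/2)$, it also gives $v(s)^\top u(a)>0$ at distances below $\pi/2$. Oddness gives the remaining cases of (6).

Apply Lemma B.3 and declare the resulting coordinates on $E$ orthonormal. By monotonicity of $s$, every $v\in E$ has direction $s(v)+O(h)$. Hence
$$\omega(d,v)=\angle_E(d,v)+O(\delta)\qquad(d,v\in E). \tag{10}$$

Now let $d\in E$ have $s(d)\in[a,a+h]$. For each $t=a\pm\pi/4$, equation (9) places $v(t)^\top\bar\mu(d)$ between $v(t)^\top u(a-h)$ and $v(t)^\top u(a+2h)$. The two test directions are nearly orthogonal. Thus $\bar\mu(d)$ restricts to $(\cos a,\sin a)+O(h)$, and
$$v^\top\bar\mu(d)=|v|_E\big(\cos\omega(d,v)+O(\delta)\big)\qquad(d,v\in E). \tag{11}$$
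Taking $d=v$ gives $W(v)=(1+O(\delta))|v|_E$ on $E$. Any two vectors lie in a plane, so (3) and (4) follow. □

**Proof of Theorem 1(i) and the first assertion of Theorem 2.** Under the same hypothesis, put $\|v\|=\sup_dv^\top\bar\mu(d)$. By (11), this is a finite norm, and $\|v\|=(1+O(\delta))W(v)$. It therefore equals $(1+O(\delta))|v|_E$ on every plane $E$, and Lemma B.2 applies with $\lambda=1+O(\delta)$.

Let $k\ge2$, and suppose that $\delta\log k$ is below a small absolute constant. Every subspace $F$ of dimension at most $k$ then has a Euclidean norm within a factor $1+O(\delta\log k)$ of $\|\cdot\|$. Compare it with $|\cdot|_E$ on each plane $E\subseteq F$. Lemma B.1 and (10) give $\Delta_k=O(\delta\log k)$.

If $\delta\log k$ or $\delta$ is not small, this estimate follows from $\Delta_k\le1$. Letting $\delta$ decrease to $\Gamma_2$ proves
$$\Delta_k(Q)\le C(\log k)\,\Gamma_2(\mu,Q)$$
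for every rule. Take $k=3$ and $k=p$. □

### B.4 CONSTRUCTING A RULE FROM LOCAL INNER PRODUCTS

Let $\varepsilon>\pi\Delta_3(Q)$ be below a sufficiently small absolute constant. In this subsection, $F$ denotes a subspace of dimension at most three. Choose an inner product on each $F$ whose angles differ from $\omega$ by at most $\varepsilon$. By Lemma B.1, any two of the resulting norms are proportional on their common domain, up to a factor $1+O(\varepsilon)$.

Fix $o\ne0$. Define $\|x\|=|x|_E/|o|_E$, where $E=\operatorname{span}(o,x)$. This function is absolutely homogeneous. For nonzero $x,y\in F$, comparison within $\operatorname{span}(o,x,y)$ shows that $\|x\|/\|y\|=(1+O(\varepsilon))|x|_F/|y|_F$. We can therefore rescale each inner product so that
$$\|x\|=(1+O(\varepsilon))|x|_F\qquad(x\in F). \tag{12}$$
In particular, $\|\cdot\|$ satisfies the triangle inequality and the parallelogram law up to factors $1+O(\varepsilon)$. It need not be a norm.

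**Lemma B.4** (Linear functionals). *There is a norm $\|\cdot\|_*$ with $\|x\|_*\le\|x\|\le\frac{16}3\|x\|_*$. There is also a function $B(x,y)$, positively homogeneous in $x$ and linear in $y$, such that*
$$B(x,y)=\langle x,y\rangle_F+O(\varepsilon\|x\|\|y\|)\qquad(x,y\in F). \tag{13}$$

*Proof.* Define $\|x\|_*=\inf\sum_j\|x_j\|$ over finite decompositions $x=\sum_jx_j$, and put $A=\sup_{x\ne0}\|x\|/\|x\|_*$.

First, $A$ is finite. Expansion in a basis bounds $\|\cdot\|$ above by a multiple of the standard norm. A reverse bound also holds: if standard unit vectors $x_j\to x$ had $\|x_j\|\to0$, the approximate triangle inequality would force $\|x\|=0$. Thus $\|\cdot\|_*$ is a norm equivalent to $\|\cdot\|$.

We now bound $A$ independently of $p$. Fix $n=2^{10}$. For small $\varepsilon$, ten rounds of pairing give
$$\Big\|\sum_{i\le n}y_i\Big\|\le2\sum_{i\le n}\|y_i\|,\qquad\mathbb E\Big\|\sum_{i\le n}\sigma_iy_i\Big\|\le2\Big(\sum_{i\le n}\|y_i\|^2\Big)^{1/2},$$
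where the $\sigma_i$ are independent uniform signs.

Let $Y$ be finitely supported with $\|Y\|=1$, and let $\bar Y$ be the average of $n$ independent copies. Symmetrization in the norm $\|\cdot\|_*$ gives $\mathbb E\|\bar Y-\mathbb EY\|_*\le4/\sqrt n=1/8$. Hence
$$\mathbb E\|\bar Y-\mathbb EY\|\le A/8,\qquad\|\mathbb EY\|\le2(2+A/8). \tag{14}$$
For a decomposition $x=\sum_jx_j$, let $Y=x_j/\|x_j\|$ with probability proportional to $\|x_j\|$. Then $\mathbb EY=x/\sum_j\|x_j\|$. Thus $A\le4+A/4$, which gives $A\le16/3$.

Next fix $x$ with $\|x\|=1$. Put $f(y)=\|y\|\cos\omega(x,y)$ and $f(0)=0$. Then $f(ty)=tf(y)$ for every real $t$, and $f(y)=\langle x,y\rangle_F+O(\varepsilon\|y\|)$ whenever $x,y\in F$. Taking $F=\operatorname{span}(x,y,y')$ gives
$$f(y+y')=f(y)+f(y')+O\big(\varepsilon(\|y\|+\|y'\|)\big). \tag{15}$$

Let $\kappa\le1$ be the least constant such that $|\mathbb Ef(Y)|\le\kappa\,\mathbb E\|Y\|$ for all finitely supported $Y$ with mean zero. Reweighting by $\|Y\|$ and normalizing shows that it suffices to consider $\|Y\|=1$. For such $Y$, ten rounds of (15) give $\mathbb Ef(\bar Y)=\mathbb Ef(Y)+O(\varepsilon)$. The average $\bar Y$ has mean zero, and $\mathbb E\|\bar Y\|\le2/3$ by (14). Therefore $\kappa\le2\kappa/3+O(\varepsilon)$, so $\kappa=O(\varepsilon)$.

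In particular, $|\sum_jf(y_j)|\le\kappa\sum_j\|y_j\|$ whenever $\sum_jy_j=0$. The function
$$q(y)=\inf_{y=\sum_jy_j}\sum_j\big(f(y_j)+\kappa\|y_j\|\big)$$
is consequently at least $f(y)-\kappa\|y\|$. It is finite and sublinear, so the Hahn–Banach theorem gives a linear functional $\ell_x\le q\le f+\kappa\|\cdot\|$. Applying this at $y$ and $-y$ yields $|\ell_x(y)-f(y)|\le\kappa\|y\|$. Set $B(x,\cdot)=\ell_x$ and extend by positive homogeneity in $x$. □

These functionals alone would give a margin of order $\sqrt\varepsilon$, because the cosine is flat near zero. To obtain a linear bound, we need a normalization whose error decreases with the distance between predictors.

**Lemma B.5** (A consistent normalization). *There is a function $\Phi$ on $D=\{x:\|x\|_*\le2\}$, with $\Phi(0)=0$, such that*
$$\Phi(y)-\Phi(x)=|y|_F^2-|x|_F^2+O(\varepsilon|y-x|_F)\qquad(x,y\in F\cap D). \tag{16}$$

*Proof.* Put $I(x,y)=B(x+y,y-x)$, so that $I(y,x)=-I(x,y)$. For $x,y\in F\cap D$, equations (12) and (13) give
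$$I(x,y)=|y|_F^2-|x|_F^2+O(\varepsilon|y-x|_F)=\|y\|^2-\|x\|^2+O(\varepsilon). \tag{17}$$

For a polygonal path $\gamma$, let $I(\gamma)$ be the sum of $I$ over its edges. Let $L(\gamma)$ be its length and $R(\gamma)$ the largest norm of a vertex, both measured in $\|\cdot\|_*$. Let $\Lambda$ be the least constant such that
$$|I(\gamma)|\le\Lambda L(\gamma)R(\gamma)\qquad\text{for every closed }\gamma.$$
It is finite by (13). We claim that $\Lambda=O(\varepsilon)$. By homogeneity, it suffices to treat loops with $R=1$.

First consider any loop with $R\le1$ and $L\le1/4$, and let $z$ be one of its vertices. Applying (13) in $\operatorname{span}(x+y,z,y-x)$ gives, for each edge,
$$I(x,y)=I(x-z,y-z)+B(2z,y-x)+O(\varepsilon\|y-x\|_*).$$
The middle terms sum to zero by linearity. The translated loop has radius at most $L/2\le1/8$. Thus
$$|I(\gamma)|\le\big(\Lambda/8+O(\varepsilon)\big)L(\gamma). \tag{18}$$

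If $R=1$ and $L>1/4$, divide the loop into $k=\lceil8L\rceil\le12L$ arcs of equal length. By (17), inserting the division points changes $I(\gamma)$ by $O(\varepsilon k)$. Close each arc with a chord. The resulting loops each have length at most $1/4$, and their total length is at most $2L$. The remaining polygon of chords contributes $O(\varepsilon k)$, since the main terms in (17) telescope. Summing (18) gives $|I(\gamma)|\le(\Lambda/4+O(\varepsilon))L$.

It follows that $\Lambda\le\Lambda/4+O(\varepsilon)$, proving the claim. Now define
$$\Phi(x)=\inf_\gamma\big\{I(\gamma)+2\Lambda L(\gamma)\big\},$$
over polygonal paths in $D$ from $0$ to $x$. Closed paths have nonnegative cost, so $\Phi$ is finite and $\Phi(0)=0$. Appending an edge in either direction gives
$$|\Phi(y)-\Phi(x)-I(x,y)|\le2\Lambda\|y-x\|_*.$$
Together with (17), this proves (16). □

**Proof of Theorem 1(ii).** By (16), $\Phi$ is continuous along rays and $\Phi(x)=\|x\|^2+O(\varepsilon)$. On the ray of each $d$, choose a point $\hat d$ with $\Phi(\hat d)=1$. Then $\|\hat d\|=1+O(\varepsilon)$. Define $\mu$ by
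$$y^\top\mu(d)=\frac{B(\hat d,y)}{B(\hat d,\hat d)}\qquad(y\in\mathbb R^p).$$
This rule is bounded by (13).

For nonzero $d,v$, put $F=\operatorname{span}(d,v)$, $\alpha=\angle_F(d,v)$, and $\rho=|\hat v|_F/|\hat d|_F$. Since $\Phi(\hat v)=\Phi(\hat d)$, equation (16) gives
$$|\rho-1|=O\big(\varepsilon|\hat v-\hat d|_F\big)=O\big(\varepsilon(\alpha+|\rho-1|)\big).$$
Hence $\rho=1+O(\varepsilon\alpha)$. Write $\hat v=(\rho\cos\alpha)\hat d+w$, where $w$ is orthogonal to $\hat d$ in $F$ and $|w|_F=O(\alpha)$. By (13), $B(\hat d,w)=O(\varepsilon\alpha)$. Therefore
$$\hat v^\top\mu(d)=\cos\alpha+O(\varepsilon\alpha),\qquad|\alpha-\omega(d,v)|\le\varepsilon. \tag{19}$$

Suppose $\omega(d,v)\le\pi/2$ and $\omega(d',v)\ge\omega(d,v)+K\varepsilon$. The corresponding angles satisfy $\alpha\le\pi/2+\varepsilon$ and $\alpha'-\alpha\ge(K-2)\varepsilon$. For $K>2$,
$$\cos\alpha-\cos\alpha'=2\sin\tfrac{\alpha+\alpha'}2\sin\tfrac{\alpha'-\alpha}2\ge c\,\alpha'(K-2)\varepsilon.$$
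The two errors in (19) total $O(\varepsilon\alpha')$. A sufficiently large absolute $K$ thus gives $J(d;v)>J(d';v)$.

The assertion is vacuous for $\delta\ge1$. For $C\Delta_3<\delta<1$, take $\varepsilon=\pi\delta/C$, with $C\ge K$ large enough that this $\varepsilon$ is admissible. □

### B.5 SHARPNESS OF THE LOGARITHM

**Proof of the second assertion of Theorem 2.** Put $\varepsilon=1/\log(p-1)$. Let $X_i=g_i+\xi_i$, where all variables are independent, the $g_i$ are standard Gaussians, and the $\xi_i$ are symmetric with
$$\Pr\{|\xi_i|>t\}=\varepsilon\min\{1,t^{-2}\}\qquad(t>0).$$
The Gaussian component ensures (1).

In orthonormal coordinates on a subspace of dimension at most three, the projection of $X$ is $g+\sum_i\xi_ia_i$, where $g$ is standard Gaussian and $\sum_i|a_i|^2\le3$. Omit indices with $a_i=0$, and put $\xi_i'=\xi_i\mathbb 1\{|\xi_i||a_i|\le1\}$. Integration of the tail gives
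$$\Pr\{\xi_i'\ne\xi_i\}\le\varepsilon|a_i|^2,\qquad\mathbb E|\xi_i'a_i|^3\le3\varepsilon|a_i|^2,\qquad\mathbb E(\xi_i')^2=2\varepsilon\log\frac1{|a_i|}.$$

For every Borel set $S$, the function $y\mapsto\Pr\{g+y\in S\}$ has third derivatives bounded by an absolute constant. Following Lindeberg's method, replace each $\xi_i'$ in turn by a centered Gaussian of the same variance. Taylor's theorem bounds the total change in probability by $O(\sum_i\mathbb E|\xi_i'a_i|^3)=O(\varepsilon)$. The projection is therefore within $O(\varepsilon)$ in total variation of the centered Gaussian with covariance
$$\mathrm{Id}+2\varepsilon\sum_i\log(1/|a_i|)\,a_ia_i^\top. \tag{20}$$
Thus $\Delta_3=O(\varepsilon)$, and Theorem 1 gives $\Gamma(Q)=O(1/\log p)$.

On $\operatorname{span}(e_1,e_i)$, the covariance (20) is the identity. For signs $\sigma_i$, put $w_\sigma=(p-1)^{-1/2}\sum_{i\ge2}\sigma_ie_i$. On $\operatorname{span}(e_1,w_\sigma)$, it is $\operatorname{diag}(1,2)$.

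Suppose the angles of one inner product on $\mathbb R^p$ approximate $\omega$ within $\eta\le1/2$. Scale its norm so that $|e_1|=1$. For large $p$, Lemma B.1 gives
$$|e_i|^2=1+O(\eta+\varepsilon),\qquad|w_\sigma|^2=2+O(\eta+\varepsilon)$$
for every $i$ and $\sigma$. But the average of $|w_\sigma|^2$ over signs equals the average of $|e_i|^2$ over $i\ge2$. Hence $\eta+\varepsilon$ is bounded below by an absolute constant, and $\Delta_p\ge c$ for large $p$. □

### B.6 REALIZATION AND NEGATIVE WEIGHTS

**Log-linear realization.** Let $dP_\theta/dP_0\propto e^{\theta^\top z}$, with $P_0$ as in Section 3.1. The Jacobian of $\theta\mapsto\mathbb E_{P_\theta}Z$ at zero is the nonsingular covariance of $P_0$. The rule in Theorem 1(ii) is bounded. For all sufficiently small $t>0$, the inverse function theorem therefore gives parameters $\theta(d)$ with
$$\mathbb E_{P_{\theta(d)}}Z=\mathbb E_{P_0}Z+t\mu(d).$$
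This preserves every comparison between predictors. As $t\to0$, the parameters and the KL divergences tend to zero uniformly in $d$.

For log-linear policies, the DPO logit is $\beta\theta^\top X$. Give each pair the soft label $1/(1+e^{-\beta\theta(d)^\top X})$. The population cross-entropy is then minimized at $\theta(d)$, and (1) makes this minimizer unique.

**Proof of Corollary 1.** Same-sign predictors are closed under negation, so one of them has error at most $1/2$. Any more accurate predictor also has error at most $1/2$. The first assertion now follows from Theorem 1(ii).

For the second, take $d,d',v$ from Theorem 1(i). The errors of $d$ and $d'$ are distinct and at most $1/2$, so these vectors are linearly independent and their span contains $v$. Use the heads $d'$ and $d'+td$, with $t>0$. Their difference is a signed predictor with direction $d$.

As $t\to0$, the errors of all nonnegative combinations tend uniformly to $p_{\rm ord}(d',v)$. Those of all nonpositive combinations tend uniformly to $1-p_{\rm ord}(d',v)\ge p_{\rm ord}(d',v)$. For small $t$, the signed predictor is therefore more accurate than all of them by more than $\delta$. Its policy is no better than the policy trained on the first head. □
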